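# Training the Router Separately in Noiseless Mixtures of Linear Experts: A Subexponential Algorithm and an Equivalence with the Log-Rank Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to train a mixture of experts is to partition the labelled data by loss and then teach a router to imitate the partition. We study the cost of making this decoupling provably correct for an arbitrary input distribution. The router is trained by a black box that is only promised to work when it is shown the true memberships.

For $K$ affine experts in $\mathbb{R}^d$ with noiseless labels, we give an algorithm that multiplies the cost of router training by $2^{O(K^3\sqrt d\log d)}\varepsilon^{-O(1)}$, where $\varepsilon$ is the test error. For $K\ge3$ it also assumes that no other expert ties with the selected one. Exhaustive search over the experts is exponential in $d$.

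For two experts, we determine the optimal overhead in examples and trainer calls, up to polynomial factors, in terms of monochromatic rectangles in Boolean matrices of rank about $d$. This overhead is superpolynomial, and it is quasi-polynomial if and only if the log-rank conjecture holds. Finally, neither assumption of our algorithm can be dropped in this black-box model. In particular, an arbitrarily small constant level of label noise forces a cost of $2^{\Omega(d)}$.

## 1. Introduction

A mixture of experts serves different inputs with different simple models (Jacobs et al., 1991). Sangani et al. (2023) proposed PRESTO, which trains such a mixture without a generative model for the features or the memberships. It first partitions the training set so that each expert fits its own part. The partition depends on the labels, which are unavailable at test time. So PRESTO then trains a separate classifier, the router, with the partition as supervision.

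The guarantee of Sangani et al. concerns the training objective. It does not say whether the router can learn the partition that was found. This can fail even when the objective is minimized exactly, because many partitions may have zero loss while only one is learnable. We therefore ask the following question. *Suppose the router could be learned if the memberships were revealed. How much more does it cost to learn the mixture when they are hidden?*

### 1.1. Present Work

We study this question for affine regression experts, arbitrary input distributions and arbitrary routers. The router's training procedure is used as a black box. Our contributions are as follows.

**A subexponential algorithm.** We design RUBATO, which learns the mixture at $2^{O(K^3\sqrt d\log d)}\varepsilon^{-O(1)}$ times the cost of supervised router training (Theorem 6). It assumes noiseless labels and, for $K\ge3$, no ties with the selected expert. It avoids the NP-hard task of fitting $K$ experts to the whole sample. Instead, it repeatedly finds a small region of the input space on which all memberships can be guessed at once.

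**An equivalence with the log-rank conjecture.** For two noiseless experts, we give upper and lower bounds on the overhead in examples and trainer calls. Both are powers of the same quantity from communication complexity, taken at ranks $d+2$ and $d-1$ (Theorem 8). Hence quasi-polynomial overhead is equivalent to the log-rank conjecture of Lovász and Saks (1988). For every $K\ge2$, an overhead of $2^{\Omega((\log d)^{1.58})}$ is unconditionally necessary (Corollary 10). So no partitioning objective, even if solved exactly, gives a correct black-box pipeline with polynomial overhead.

**Necessity of the assumptions.** With label noise of arbitrarily small constant mean square, a black-box learner needs $2^{\Omega(d)}$ examples or calls. With three experts and ties, no finite overhead suffices (Theorem 11).

### 1.2. Related Work

**Mixtures without a generative model.** Fitting two linear models exactly is NP-hard (Yi et al., 2014). Pal et al. (2022), Sangani et al. (2023) and Ghosh (2026) study the minimum or soft minimum of the experts' losses. These criteria choose the expert after seeing the label. Training experts before the router also remains a practical strategy (Morrison et al., 2026; Kariyama & Koyama, 2026).

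**Learning experts and routers.** Makkuva et al. (2019) learn the experts first and a softmax gate second, for Gaussian inputs and under an orthogonality condition. Block et al. (2023) learn piecewise affine maps on smoothed inputs, using an oracle that fits pieces and regions jointly. Vidal et al. (2003) multiply the equations of the experts to eliminate the memberships, and we borrow this identity. Henrion et al. (2023) represent functions with two polynomial pieces and a polynomial boundary as minimizers of polynomials. For arbitrary inputs and black-box routers, we know of no earlier bound below the $\exp(\tilde O(Kd))$ cost of enumerating the experts determined by a sample.

**The log-rank conjecture.** Nisan and Wigderson (1995) showed that the conjecture is equivalent to the existence of large monochromatic rectangles. Lovett (2016) bounded the communication complexity of rank-$r$ matrices by $O(\sqrt r\log r)$, and Sudakov and Tomon (2024) removed the logarithm. Singer and Sudan (2022) restated the conjecture in terms of point–hyperplane incidences.

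Our algorithm uses the random halfspaces from Rothvoss's (2014) proof of Lovett's bound. Its passage from almost pure to exactly pure sets follows an idea of Gavinsky and Lovett (2014). Those arguments concern two-valued matrices. Our residuals take arbitrary real values, which we handle with Forster's (2002) transform.

## 2. Problem Formulation

We first fix notation and state the problem. We then compare it with the partitioning objective.

### 2.1. Notations

We write $[K]=\{1,\dots,K\}$, and logarithms are in base two. Throughout, $d,K\ge2$ and $n=d+2$. The experts are affine functions $a_k(x)=\langle w_k,x\rangle+b_k$ on $\mathbb{R}^d$. A *router* is a measurable map $\mathbb{R}^d\to[K]$.

We encode a pair $(x,y)$ as $z(x,y)=(x,y,1)\in\mathbb{R}^n$. Let $h_k=(w_k,-1,b_k)$ and $H_k=h_k^\perp$. Then $a_k(x)=y$ if and only if $z(x,y)\in H_k$.

Running times count real arithmetic operations, random draws, and computations of the real roots of univariate polynomials of degree at most $K$.

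### 2.2. Problem Statement

**High level objective.** We want to turn any method that learns a router from revealed memberships into a method that learns the mixture from labels alone.

**Definition 1.** **(1) Instance:** An instance consists of a distribution $\mathcal D$ on $\mathbb{R}^d$, experts $a_1,\dots,a_K$ and a router $\pi$. An example is $(x,y(x))$, where $x\sim\mathcal D$ and $y(x)=a_{\pi(x)}(x)$. The instance is *tie-free* if, almost surely, $\pi(x)$ is the only $k$ with $a_k(x)=y(x)$. It is *admissible* if $K=2$ or it is tie-free.

**(2) Trainer:** A trainer maps finite sequences in $\mathbb{R}^d\times[K]$ to routers, possibly at random. It is *$(m,\varepsilon)$-accurate* for $\pi$ if the following holds for every distribution $\mu$. Given $m$ independent points from $\mu$ labelled by $\pi$, it returns with probability at least $1/2$ a router $g$ with $\Pr_\mu[g\ne\pi]\le\varepsilon$. Nothing is promised on other inputs.

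**(3) Decoupled learner:** A decoupled learner draws examples and calls the trainer adaptively on sequences of its choice. It outputs a predictor $f$. Both the learner and $f$ may evaluate the returned routers anywhere.

**Problem statement.** The learner is given $d,K,\varepsilon$ and $m$. It has *overhead* $Q$ if, for every $m$, every admissible instance and every $(m,\varepsilon/8)$-accurate trainer, it makes at most $Q$ calls, draws at most $Qm$ examples, and with probability at least $2/3$ achieves
$$\Pr_{x\sim\mathcal D}[f(x)\ne y(x)]\le\varepsilon. \tag{1}$$
We write $Q_K(d,\varepsilon)$ for the least possible overhead. This quantity does not count computation.

### 2.3. Connection and Difference with the Partitioning Objective

With squared loss and no regularizer, the objective of Sangani et al. (2023) is
$$\min_{a_1,\dots,a_K}\ \sum_i\min_{k\in[K]}\big(y_i-a_k(x_i)\big)^2. \tag{2}$$
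Solving (2) and training a router on the resulting partition is a decoupled learner with one call.

To see the difficulty, let $x\in\{\pm1\}^d$ and let the true experts be $x_j$ and $-x_j$. All labels are $\pm1$, so each of the $d$ pairs $(x_l,-x_l)$ has zero loss. These pairs induce different partitions, and the trainer is only promised to learn one of them. Here we could try all $d$. Section 4 shows that every Boolean matrix of low rank creates an ambiguity of this kind.

## 3. RUBATO: Proposed Framework to Solve the Learning Problem (1)

We first reduce the problem to finding regions on which memberships can be read from labels. We then show how to find such regions.

### 3.1. Representation of (1) as a Chart Finding Task

**Candidate lists.** Draw $s=\lceil40n^K/\varepsilon\rceil$ examples, with encodings $z^{(1)},\dots,z^{(s)}$. Define
$$L(x)=\Big\{y\in\mathbb{R}:\ z(x,y)^{\otimes K}\in\operatorname{span}\big\{(z^{(j)})^{\otimes K}:j\in[s]\big\}\Big\}. \tag{3}$$
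Let $C=\{x:y(x)\in L(x)\}$. Membership in $C$ can be tested on a labelled example.

**Proposition 2.** *For every $x$, we have $L(x)\subseteq\{a_1(x),\dots,a_K(x)\}$, and $L(x)$ can be computed in time $(n^K/\varepsilon)^{O(1)}$. With probability at least $0.9$, $\mathcal D(C)\ge1-\varepsilon/4$.* (Proven in Appendix A.1.)

Write the elements of $L(x)$ as $y_1(x)<y_2(x)<\cdots$, and put $z_i(x)=z(x,y_i(x))$. Each candidate comes from a true expert, but the identity of that expert varies with $x$.

**Definition 3.** **(1) Chart:** A chart consists of an integer $2\le j\le K$, subspaces $U_1,\dots,U_j\subseteq\mathbb{R}^n$ and indices $k_1,\dots,k_j\in[K]$. Its *region* is
$$R=\{x:\ |L(x)|=j\text{ and }z_i(x)\in U_i\text{ for all }i\in[j]\}.$$
The chart is *correct* if $U_i\subseteq H_{k_i}$ for all $i$.

**(2) Finder:** A finder of quality $\theta$ takes any nonempty finite multiset $S$ of points with $|L(x)|\ge2$. With probability at least $\theta$, it returns a correct chart whose region contains at least $\theta|S|$ points of $S$.

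Membership in a region can be tested without the label. On the region of a correct chart, the $i$-th candidate always belongs to expert $k_i$. Algorithm 1 uses this both to supervise the trainer and to interpret its answer.

**Algorithm 1: RUBATO**

*Require:* a finder of quality $\theta$. Put $\eta=\varepsilon\theta/8$. The integers $N_0$ and $T$ are set in Appendix A.2.

1. Form the lists (3). Set $\Omega\leftarrow\{x:|L(x)|\ge2\}$.
2. Perform $T$ trials. Abandon a trial if it exceeds a sampling budget.
   - (a) Collect $N_0$ examples in $C\cap\Omega$, using at most $\lceil8N_0/\varepsilon\rceil$ draws. Run the finder on them to get a chart with region $R$.
   - (b) Collect $m$ examples in $C\cap\Omega\cap R$, using at most $\lceil2m/\eta\rceil$ draws. Give $x$ the index $k_i$ for which $y(x)=y_i(x)$. Call the trainer to get $g$.
   - (c) For $x\in R$, let $f_R(x)=y_i(x)$ for the least $i$ with $k_i=g(x)$. If there is none, let $f_R(x)=y_1(x)$.
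   - (d) On fresh examples, estimate $\alpha=\mathcal D(C\cap\Omega\cap R)$ and $\beta=\mathcal D(C\cap\Omega\cap R\cap\{f_R\ne y\})$ to within $\varepsilon\eta/100$.
   - (e) If $\hat\alpha\ge0.8\eta$ and $\hat\beta\le\varepsilon\hat\alpha/6$, accept $(R,f_R)$ and set $\Omega\leftarrow\Omega\setminus R$.
3. Return the following predictor. If $|L(x)|=1$, output its element. Otherwise output $f_R(x)$ for the first accepted region containing $x$, or $0$ if there is none.

**Proposition 4.** *On admissible instances, Algorithm 1 has overhead $(d^K/(\varepsilon\theta))^{O(1)}$. Its running time is at most this bound times the sum of $m$ and the times for one finder call, one trainer call and one router evaluation.* (Proven in Appendix A.2.)

### 3.2. Finding Charts in Subexponential Time

We are given points on $K$ unknown hyperplanes, and we need many points on a single one. Random halfspaces can favor the points on one side of a hyperplane over the points lying on it. We therefore eliminate the hyperplanes one at a time.

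**Algorithm 2: PURIFY**

*Require:* a finite multiset $Z_0\subset\mathbb{R}^n$. The integer $t=O(K\sqrt n\log n)$ is set in Appendix A.3.

1. For $k=1,\dots,K-1$:
   - (a) Compute a Forster decomposition $(V,A)$ of $Z_{k-1}$ (Fact 12). Set $Z_k'=Z_{k-1}\cap V$.
   - (b) Draw standard Gaussian vectors $g_1,\dots,g_t$. Set $Z_k''=\{z\in Z_k':\langle g_j,Az\rangle>0\text{ for all }j\}$.
   - (c) Draw $4n^K$ independent uniform points of $Z_k''$. Let $Z_k$ consist of those $z\in Z_k''$ whose $K$-th tensor power lies in the span of the $K$-th tensor powers of the drawn points.
2. Return the span of a uniformly random one of $Z_1',\dots,Z_{K-1}',Z_{K-1}$.

If a set becomes empty or the decomposition fails, all later sets are taken to be empty.

**Outline of PURIFY.** Step (a) gives many points a margin of order $1/\sqrt n$ from $H_k$, unless all retained points lie on $H_k$. Step (b) uses this margin to make the points on $H_k$ rare. Step (c) ensures that every survivor lies on a later hyperplane. Without it, later rounds could amplify the few remaining points of $H_k$.

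**Theorem 5.** *There is $\delta=2^{-O(K^2\sqrt n\log n)}$ with the following property. Let $Z_0\subseteq H_1\cup\dots\cup H_K$ be a nonempty multiset of vectors with last coordinate $1$. With probability at least $\delta$, PURIFY returns a subspace that lies in some $H_k$ and contains at least $\delta|Z_0|$ points of $Z_0$. It runs in time $(n^K|Z_0|)^{O(1)}$.* (Proven in Appendix A.3.)

**Learning guarantee.** Applying PURIFY to each position of the list gives our algorithmic result.

**Theorem 6.** *Consider a noiseless instance with $K$ affine experts, tie-free if $K\ge3$, and an $(m,\varepsilon/8)$-accurate trainer. Let $\tau$ bound the time of one trainer call on $m$ points and of one router evaluation. Then RUBATO achieves (1) with probability at least $2/3$ in time*
$$2^{O(K^3\sqrt d\log d)}\,\varepsilon^{-O(1)}\,(m+\tau).$$
*Moreover, $Q_K(d,\varepsilon)\le2^{O(K^3\sqrt d\log d)}\varepsilon^{-O(1)}$.* (Proven in Appendix A.4.)

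**Discussion on the guarantee.** The theorem needs no bounds on norms, margins or cluster sizes. The router may be any function that the trainer can learn. The predictor is improper: it is a decision list of local mixtures.

## 4. Limits of Decoupled Training

We now characterize the overhead for two experts. We then examine the assumptions of Theorem 6.

### 4.1. Equivalence with the Log-Rank Conjecture

**Definition 7.** A *monochromatic rectangle* of a $0/1$ matrix is a constant submatrix. Its *density* is the fraction of all entries that it contains. Let $\rho(r)$ be the least real number such that every $0/1$ matrix of real rank at most $r$ has a monochromatic rectangle of density at least $2^{-\rho(r)}$.

Such a matrix has at most $2^r$ distinct rows, so $\rho(r)\le r+1$. The log-rank conjecture states that its deterministic communication complexity is $(\log r)^{O(1)}$. Nisan and Wigderson (1995) proved that the conjecture holds if and only if $\rho(r)\le(\log r)^{O(1)}$.

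**Theorem 8.** *For all sufficiently large $d$, the following hold.*

*(1) Upper bound: $Q_2(d,\varepsilon)\le\big(2^{\rho(d+2)}d/\varepsilon\big)^{O(1)}$ for all $\varepsilon\in(0,1)$.*

*(2) Lower bound: $Q_K(d,1/4)\ge2^{\rho(d-1)/2-11}$ for all $K\ge2$. The hard instances are tie-free and have $m=O(d^2)$.*

(Proven in Appendices B.1 and B.3.)

**Proposition 9.** *For all sufficiently large $r$, $\rho(r)\ge(\log r)^{1.58}$.*

This proposition combines known tools. We use the iterated function of Ambainis (2006), as O'Donnell et al. (2014) did for a parity analogue, and the lifting argument of Göös et al. (2016). Appendix B.4 gives the full proof. Theorem 8, Proposition 9 and the Nisan–Wigderson theorem immediately give the following.

**Corollary 10.** *(1) For every $K\ge2$, $Q_K(d,1/4)\ge2^{\Omega((\log d)^{1.58})}$.*

*(2) The log-rank conjecture holds if and only if $Q_2(d,1/4)\le2^{(\log d)^{O(1)}}$.*

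**Discussion on the characterization.** Theorem 8 is quantitative, so any new upper or lower bound on $\rho$ transfers to decoupled learning. Its upper bound counts examples and calls, but not time. Its lower bound allows unlimited computation. That bound concerns black-box use of the trainer, and it does not exclude faster methods for particular router classes or for trainers that tolerate wrong memberships.

### 4.2. Necessity of the Assumptions

A natural relaxation of Definition 1 allows label noise, provided that the selected expert remains the closest one to the label. Then $\pi$ is exactly the least-loss assignment for the true experts. This relaxation already rules out subexponential overhead.

**Theorem 11.** *(1) Noise: For every $\kappa>0$ there is $c>0$ such that the following holds for large $d$. Fix a decoupled learner that uses at most $2^{cd}$ examples and calls. Then there are a distribution on $\mathbb{R}^d\times\{\pm1\}$, two affine experts, a router $\pi$ and a trainer such that:*

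- *$a_{\pi(x)}(x)$ is almost surely strictly closer to $y$ than the other expert, and $\mathbb{E}(y-a_{\pi(x)}(x))^2\le\kappa$;*
- *the trainer is $(\lceil8d/\varepsilon\rceil,\varepsilon)$-accurate for $\pi$, for every $\varepsilon>0$;*
- *with probability at least $0.9$, the learner's predictor has $\mathbb{E}(y-f(x))^2\ge0.9$.*

*(2) Ties: For $K=3$ and $\varepsilon=1/4$, no finite overhead suffices for all noiseless instances if ties are allowed.*

(Proven in Appendix B.5.)

For comparison, the predictor $f=0$ has squared loss $1$ in part (1).

## 5. Conclusion

We studied the cost of training a black-box router separately from linear experts. For a fixed number of noiseless, tie-free experts, the overhead is subexponential but superpolynomial in the dimension. For two experts, its growth is governed by the log-rank problem. Two questions remain open. Does the log-rank conjecture imply quasi-polynomial overhead for three or more experts? Does it imply quasi-polynomial running time for two?

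## References

Ambainis, A. Polynomial degree vs. quantum query complexity. *JCSS*, 2006.

Block, A., Simchowitz, M., and Tedrake, R. Smoothed online learning for prediction in piecewise affine systems. *NeurIPS*, 2023.

Diakonikolas, I., Tzamos, C., and Kane, D. M. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

Gavinsky, D. and Lovett, S. En route to the log-rank conjecture: New reductions and equivalent formulations. *ICALP*, 2014.

Ghosh, A. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842, 2026.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.

Henrion, D., Korda, M., and Lasserre, J. B. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945, 2023.

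Jacobs, R. A., Jordan, M. I., Nowlan, S. J., and Hinton, G. E. Adaptive mixtures of local experts. *Neural Computation*, 1991.

Kariyama, S. and Koyama, M. Specialization before routing: Router-free competition unlocks high hindsight performance in mixture-of-experts. arXiv:2612.03136, 2026.

Lovász, L. and Saks, M. Lattices, Möbius functions and communication complexity. *FOCS*, 1988.

Lovett, S. Communication is bounded by root of rank. *JACM*, 2016.

Makkuva, A. V., Oh, S., Kannan, S., and Viswanath, P. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. *ICML*, 2019.

Morrison, J., Adhikesaven, S., Bhagia, A., Zaharia, M., Smith, N. A., and Min, S. Train separately, merge together: Modular post-training with mixture-of-experts. arXiv:2604.18473, 2026.

Nisan, N. and Wigderson, A. On rank vs. communication complexity. *Combinatorica*, 1995.

O'Donnell, R., Wright, J., Zhao, Y., Sun, X., and Tan, L.-Y. A composition theorem for parity kill number. *CCC*, 2014.

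Pal, S., Mazumdar, A., Sen, R., and Ghosh, A. On learning mixture of linear regressions in the non-realizable setting. *ICML*, 2022.

Rothvoss, T. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv preprint, 2014.

Sangani, P., Kashettiwar, A., Chakraborty, P., Reddy, B., Sivasubramanian, D., Ramakrishnan, G., Iyer, R., and De, A. Discrete-continuous optimization framework for simultaneous clustering and training in mixture models. *ICML*, 2023.

Sherstov, A. A. The communication complexity of gap Hamming distance. *Theory of Computing*, 2012.

Singer, N. and Sudan, M. Point-hyperplane incidence geometry and the log-rank conjecture. *ACM Trans. Comput. Theory*, 2022.

Sudakov, B. and Tomon, I. Matrix discrepancy and the log-rank conjecture. *Mathematical Programming*, 2024.

Vidal, R., Soatto, S., Ma, Y., and Sastry, S. An algebraic geometric approach to the identification of a class of linear hybrid systems. *CDC*, 2003.

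Yi, X., Caramanis, C., and Sanghavi, S. Alternating minimization for mixed linear regression. *ICML*, 2014.

---

## Appendix

## A. Proofs of the Technical Results in Section 3

We use one cited algorithm, the Forster decomposition of Diakonikolas et al. (2023), in the following weakened form.

**Fact 12.** *There is a randomized algorithm that takes a nonempty finite multiset $Z\subset\mathbb{R}^n\setminus\{0\}$ and uses $(n|Z|)^{O(1)}$ arithmetic operations. With probability at least $1/2$, it returns a subspace $V$ and an invertible linear map $A:V\to\mathbb{R}^{\dim V}$ such that $|Z\cap V|\ge|Z|/n$ and, for every unit vector $v$,*
$$\frac1{|Z\cap V|}\sum_{z\in Z\cap V}\Big\langle v,\frac{Az}{\|Az\|}\Big\rangle^2\ge\frac1{2n}.$$

We also use a standard leave-one-out bound. If $\phi_1,\dots,\phi_{s+1}$ are i.i.d. vectors in $\mathbb{R}^p$, then
$$\Pr\big[\phi_{s+1}\notin\operatorname{span}(\phi_1,\dots,\phi_s)\big]\le\frac p{s+1}. \tag{4}$$
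Indeed, at most $p$ of the vectors lie outside the span of the others, and the vectors are exchangeable.

### A.1. Proof of Proposition 2

The form $P(z)=\prod_k\langle h_k,z\rangle$ is a linear function of $z^{\otimes K}$, and it vanishes on every example. Hence it vanishes at $z(x,y)$ for all $y\in L(x)$. Since $P(z(x,y))=\prod_k(a_k(x)-y)$, the inclusion follows.

To compute $L(x)$, project $z(x,y)^{\otimes K}$ onto the orthogonal complement of the span in (3). The coordinates of the projection are polynomials in $y$ of degree at most $K$. Their common real roots form $L(x)$, and they are not all zero because $L(x)$ is finite.

By (4), the expectation of $1-\mathcal D(C)$ is at most $\varepsilon/40$. Markov's inequality gives the last claim. ∎

### A.2. Proof of Proposition 4

Fix the lists, and assume $\mathcal D(C)\ge1-\varepsilon/4$.

**(Generalization of regions)** For fixed $i$, the sets $\{x:z_i(x)\in U\}$, with $U$ a subspace, have VC dimension at most $n$. This is because one of any $n+1$ vectors lies in the span of the others. A region is an intersection of at most $K$ such sets with one of $K-1$ fixed sets. So regions have VC dimension $O(Kn\log K)$.

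By the Vapnik–Chervonenkis theorem, we can choose $N_0=(Kn/\theta)^{O(1)}$ with the following property. For every distribution, with probability at least $1/2$, a sample of size $N_0$ estimates the masses of all regions to within $\theta/2$.

**(Correct supervision)** Let $R$ be the region of a correct chart, and let $x\in C\cap R$ with $y(x)=y_i(x)$. Then $a_{k_i}(x)=y(x)$.

If the instance is tie-free, this gives $\pi(x)=k_i$ almost surely. If $K=2$, the other expert produces the other element of $L(x)$, so again $\pi(x)=k_i$. Thus step (b) gives the trainer i.i.d. points labelled by $\pi$.

The indices $k_1,\dots,k_j$ are distinct, because the candidates are distinct. Hence $g(x)=\pi(x)$ implies $f_R(x)=y(x)$.

**(One trial)** Suppose a trial starts with $\mathcal D(C\cap\Omega)\ge\varepsilon/4$. The following events occur in order, each with at least the stated probability conditional on the earlier ones.

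1. Step (a) stays within its budget: $1/2$, by Markov's inequality.
2. Its sample estimates all regions to within $\theta/2$: $1/2$.
3. The finder succeeds: $\theta$. Then $\alpha\ge(\varepsilon/4)(\theta/2)=\eta$.
4. Step (b) stays within its budget: $1/2$.
5. The trainer succeeds: $1/2$. Then $\beta\le\varepsilon\alpha/8$.

Conditioning on a budget does not bias the collected points, since they are independent of the waiting times.

Call a trial *good* if it starts with $\mathcal D(C\cap\Omega)<\varepsilon/4$, or if it reaches step (d) with $\alpha\ge\eta$ and $\beta\le\varepsilon\alpha/8$. Given the past, each trial is good with probability at least $\theta/16$. So for a suitable $T=O(1/(\eta\theta))$, more than $1/\eta$ trials are good with probability at least $0.9$.

**(Validation)** Use $O((\varepsilon\eta)^{-2}\log T)$ examples in step (d). By Hoeffding's inequality, all estimates have the stated accuracy with probability at least $0.9$. Assume that they do.

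If $\alpha\ge\eta$ and $\beta\le\varepsilon\alpha/8$, then $\hat\alpha\ge0.99\alpha$ and $\hat\beta\le0.135\,\varepsilon\alpha\le\varepsilon\hat\alpha/6$. So the trial is accepted.

Conversely, in an accepted trial the estimation errors are at most $\varepsilon\hat\alpha/80$. Hence
$$\beta\le\Big(\frac16+\frac1{80}\Big)\varepsilon\hat\alpha\le\frac{\varepsilon\alpha}4.$$

**(Total error)** With probability at least $0.7$, the bound on $\mathcal D(C)$, the count of good trials and all the estimates hold together. If $\mathcal D(C\cap\Omega)$ stayed at least $\varepsilon/4$, then more than $1/\eta$ trials would each remove mass at least $\eta$. This is impossible, so finally $\mathcal D(C\cap\Omega)<\varepsilon/4$.

The predictor is right at points of $C$ whose list has one element. Its error is therefore at most
$$\big(1-\mathcal D(C)\big)+\mathcal D(C\cap\Omega)+\sum_{\text{accepted}}\beta\le\frac{3\varepsilon}4.$$
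The resource bounds follow from the values of $s$, $N_0$, $T$ and the budgets. ∎

### A.3. Proof of Theorem 5

Put $\lambda=16n^K$. Let $t$ be the least integer with
$$\Big(1+\frac1{\pi\sqrt n}\Big)^t\ge8n(\lambda+2),$$
where, in this subsection only, $\pi$ is the circle constant. Then $t=O(K\sqrt n\log n)$.

Suppose $Z_{k-1}$ is nonempty and lies in $H_k\cup\dots\cup H_K$. We claim that, with probability at least $4^{-t}/8$, one of the following holds:

- (i) $Z_k'\subseteq H_k$ and $|Z_k'|\ge|Z_{k-1}|/n$;
- (ii) $Z_k\subseteq H_{k+1}\cup\dots\cup H_K$ and $|Z_k|\ge2^{-t}|Z_{k-1}|/(2n)$.

**(Step (a))** Fact 12 succeeds with probability at least $1/2$. Assume that it does. If $V\subseteq H_k$, then (i) holds.

Otherwise the functional $\langle h_k,A^{-1}\cdot\rangle$ is a positive multiple of $\langle v,\cdot\rangle$ for some unit vector $v$. Put $u(z)=Az/\|Az\|$. For $z\in Z_k'$, we have $z\in H_k$ if and only if $\langle v,u(z)\rangle=0$.

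The average of $\langle v,u(z)\rangle^2$ is at least $1/(2n)$, and each term is at most $1$. So at least a $1/(4n)$ fraction of the points have $\langle v,u(z)\rangle^2\ge1/(4n)$. After possibly replacing $v$ by $-v$, at least a $1/(8n)$ fraction have $\langle v,u(z)\rangle\ge1/(2\sqrt n)$. Call these points *far*.

**(Step (b))** Let $E$ be the event that $\langle g_j,v\rangle>0$ for all $j$. It has probability $2^{-t}$. Conditional on $E$, a point $z$ survives with probability
$$\Big(\frac12+\frac{\arcsin\langle v,u(z)\rangle}{\pi}\Big)^t.$$
This equals $2^{-t}$ on $H_k$, and it is at least $8n(\lambda+2)2^{-t}$ for far points.

Let $F$ and $B$ be the numbers of surviving far points and of surviving points on $H_k$, each divided by $|Z_k'|$. Then
$$\mathbb{E}[F-\lambda B\mid E]\ge(\lambda+2)2^{-t}-\lambda2^{-t}=2\cdot2^{-t}.$$
Since $F-\lambda B\le1$, we get $\Pr[F-\lambda B\ge2^{-t}\mid E]\ge2^{-t}$.

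So, with probability at least $4^{-t}$, we have $|Z_k''|\ge2^{-t}|Z_k'|$ and at most a $1/\lambda$ fraction of $Z_k''$ lies on $H_k$.

**(Step (c))** The probability that some drawn point lies on $H_k$ is at most $4n^K/\lambda=1/4$. By (4), the expected fraction of $Z_k''$ that is discarded is at most $1/4$. So more than half is discarded with probability at most $1/2$. With probability at least $1/4$, neither happens.

In that case all drawn points lie on $H_{k+1}\cup\dots\cup H_K$. Let $e_n$ be the last coordinate vector. The degree-$K$ form
$$\langle e_n,z\rangle^{k}\prod_{l>k}\langle h_l,z\rangle$$
vanishes on the drawn points, and it is linear in $z^{\otimes K}$. Hence it vanishes on $Z_k$. Since $\langle e_n,z\rangle=1$, conclusion (ii) follows. This proves the claim.

**(All rounds)** Apply the claim until (i) occurs or all rounds are finished. In the latter case $Z_{K-1}\subseteq H_K$.

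Thus, with probability at least $(4^{-t}/8)^{K}$, one of the $K$ sets in step 2 lies in a single hyperplane and has at least $(2^{-t}/(2n))^K|Z_0|$ points. That set is chosen with probability $1/K$. We may take $\delta=(4^{-t}/(8n))^K/K$. The time bound follows from Fact 12 and linear algebra in dimension $n^K$. ∎

### A.4. Proof of Theorem 6

We construct a finder. Given $S$, let $j$ be the most common list size, and let $S_0$ consist of the points with that list size. For $i=1,\dots,j$, do the following.

1. Run PURIFY on $\{z_i(x):x\in S_{i-1}\}$ to get $U_i$.
2. Choose $k_i\in[K]$ uniformly at random.
3. Set $S_i=\{x\in S_{i-1}:z_i(x)\in U_i\}$.

By Proposition 2, each input to PURIFY lies in $H_1\cup\dots\cup H_K$. By Theorem 5, with conditional probability at least $\delta/K$, we have $U_i\subseteq H_{k_i}$ and $|S_i|\ge\delta|S_{i-1}|$.

The region of the chart contains $S_j$, and $|S_0|\ge|S|/K$. So the finder has quality $\theta=(\delta/K)^K=2^{-O(K^3\sqrt d\log d)}$. Proposition 4 completes the proof. ∎

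## B. Proofs of the Technical Results in Section 4

### B.1. Proof of Theorem 8 (1)

By Proposition 4, it suffices to construct a finder of quality $\theta=2^{-\rho(d+2)}$.

For $x\in S$ we have $L(x)=\{a_1(x),a_2(x)\}$. Consider all affine functions $a$ with $a(x)\in L(x)$ for every $x\in S$, and define
$$M[x,a]=\frac{a(x)-y_1(x)}{y_2(x)-y_1(x)}\in\{0,1\}.$$
Keep one copy of each distinct column. If $a(x)=\langle w,x\rangle+b$, this entry is the inner product of $(w,b,1)$ with $(x,1,-y_1(x))/(y_2(x)-y_1(x))$. So $M$ is a finite matrix of rank at most $d+2$. It is determined by $S$ and the lists, and it contains the column of $a_1$.

For every distribution $\nu$ on the columns, there is a monochromatic rectangle $A\times B$ with $(|A|/|S|)\,\nu(B)\ge\theta$. For rational $\nu$, this follows from Definition 7 by repeating columns. It extends to all $\nu$ because there are finitely many rectangles. In particular, $|A|\ge\theta|S|$ and $\nu(B)\ge\theta$.

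By the minimax theorem, there is a distribution on monochromatic rectangles with $|A|\ge\theta|S|$ under which every column lies in $B$ with probability at least $\theta$.

The finder draws such a rectangle and sets $U_i=\operatorname{span}\{z_i(x):x\in A\}$ for $i=1,2$. It sets $(k_1,k_2)=(1,2)$ if the rectangle has value $0$, and $(2,1)$ otherwise. The region contains $A$. If the column of $a_1$ lies in $B$, then $a_{k_i}=y_i$ on $A$ for both $i$, so the chart is correct. ∎

### B.2. A Trainer That Reveals Little

All three lower bounds use the same construction.

Let $X\subset\mathbb{R}^d$ be a finite set, possibly random, and let $\mathcal D$ be uniform on $X$. Give its points independent uniform labels $y(x)\in\{\pm1\}$. Let $\omega$ be a hidden random parameter, independent of $X$ and $y$. Set $\pi(x)=\varphi(x,y(x),\omega)$ on $X$, and $\pi=1$ elsewhere. We require that, for all $x$ and $\omega$, at least one of $\varphi(x,1,\omega)$ and $\varphi(x,-1,\omega)$ equals $1$.

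Fix an integer $h\ge1$. Call a trainer input *large* if it gives an index other than $1$ to at least $2h$ distinct points. The trainer acts as follows.

- On an input that is not large, it memorizes the points with an index other than $1$ and routes everything else to $1$. Conflicts are resolved by first occurrence.
- On a large input, it returns $\pi$ if all indices agree with $\pi$. Otherwise it returns the constant router $1$.

Call a labelled sample *$q$-opaque* if, for any $h$ distinct sampled points and any assignment of indices from $\{2,\dots,K\}$ to them, the probability over $\omega$ that all these indices agree with $\pi$ is at most $q$.

**Lemma 13.** *(1) The trainer is $(\lceil4h/\varepsilon\rceil,\varepsilon)$-accurate for $\pi$, for every $\varepsilon>0$.*

*(2) Suppose that a sample of size $N$ is $q$-opaque with probability at least $0.99$, that $Q(q+2^{-h})\le0.01$, and that $|X|$ is large enough in terms of $N$. Then any learner with $N$ examples and $Q$ calls has error at least $0.4$ and squared loss at least $0.9$, with probability at least $0.97$ over the instance and the run.*

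*Proof.* (1) Consider $m$ correctly labelled points and one fresh point. An error on the fresh point requires two things. First, the $m+1$ points contain at most $2h$ distinct points with $\pi\ne1$. Second, the fresh point is one of these and occurs only once. By exchangeability, this has probability at most $2h/(m+1)$. Markov's inequality gives the claim.

(2) Consider a dummy run in which every large input is answered by the constant router. This run depends only on the sample and the learner's coins. So it is independent of $\omega$ and of the unsampled labels.

Suppose the sample is $q$-opaque. A large input of the dummy run gives indices other than $1$ to $h$ sampled points or to $h$ unsampled points. In the first case it agrees with $\pi$ with probability at most $q$. In the second case the probability is at most $2^{-h}$, by the requirement on $\varphi$.

The real and dummy runs coincide unless some large input of the dummy run agrees with $\pi$. So they coincide with probability at least $0.98$.

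In the dummy run, each unsampled label is mispredicted with probability at least $1/2$, independently of the others. Clipping predictions to $[-1,1]$ can only reduce the squared loss. After clipping, the loss at each unsampled point lies in $[0,4]$ and has mean at least $1$. For large $|X|$, Hoeffding's inequality gives both bounds with probability at least $0.99$. ∎

### B.3. Proof of Theorem 8 (2)

Write $\rho=\rho(d-1)\le d$. Suppose that a learner has overhead $Q$ with $1\le Q<2^{\rho/2-11}$.

**(The instance)** Choose a $0/1$ matrix $M$ of rank at most $d-1$ whose monochromatic rectangles all have density at most $2^{1-\rho}$. Write $M[i,\omega]=\langle u_i,v_\omega\rangle$ with vectors in $\mathbb{R}^{d-1}$.

Let $X$ contain the same large number of points $(u_i,\text{tag})$ for each row $i$, where the tags are distinct real numbers. Let $\omega$ be a uniformly random column. Define
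$$a_1(u,\text{tag})=1-2\langle u,v_\omega\rangle,\qquad a_2=-a_1,\qquad a_k\equiv k\quad(k\ge3).$$
On $X$, the first two experts take the values $\pm1$. Route each point to the one that equals its random label. This instance is noiseless and tie-free, and it has the form required in Appendix B.2.

Take $h=4d^2$ and $m=128h$. By Lemma 13 (1), the trainer is $(m,1/32)$-accurate. The learner uses at most $N=Qm$ examples, and $N+1\le2^d$ for large $d$.

**(Subspaces generalize)** Put $\beta=h/(4eN)=1/(512eQ)$. We claim that, with probability at least $0.99$, every subspace containing the vectors $u_i$ of at least $h$ draws contains the vectors of at least a $\beta$ fraction of all rows.

If the claim fails, then some set of at most $d$ draws spans a subspace that contains less than a $\beta$ fraction of the rows but at least $h/2$ other draws. The probability of this is at most
$$(N+1)^d\binom N{h/2}\beta^{h/2}\le2^{d^2}\Big(\frac{2eN\beta}h\Big)^{h/2}=2^{-d^2}.$$

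**(The sample is opaque)** Assume that the claim holds, and fix $h$ distinct sampled points. Indices above $2$ are never correct, so we may assume that all these points receive index $2$. Let $B$ be the set of columns for which this assignment is correct.

Each of the corresponding rows is constant on $B$. The rows that are constant on $B$ are exactly those with $u_i$ in the subspace
$$\{u:\langle u,v_\omega-v_{\omega'}\rangle=0\text{ for all }\omega,\omega'\in B\}.$$
So at least a $\beta$ fraction of all rows are constant on $B$, and at least half of these have the same value. This gives a monochromatic rectangle of density at least $(\beta/2)\Pr[\omega\in B]$. Therefore
$$\Pr[\omega\in B]\le q:=2^{2-\rho}/\beta=2048eQ\,2^{-\rho}.$$

We have $Qq\le2048e\cdot2^{-22}<0.002$, and $Q2^{-h}<0.002$ for large $d$. By Lemma 13 (2) and averaging, there is a fixed instance on which the learner has error at least $0.4$ with probability at least $0.97$. This is a contradiction. ∎

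### B.4. Proof of Proposition 9

**(The outer function)** On $\{\pm1\}^4$, let
$$G(s)=\tfrac12(s_1s_2+s_2s_3+s_3s_4-s_4s_1).$$
The four summands have product $-1$, so $G$ takes values in $\{\pm1\}$.

Fixing two variables never makes $G$ constant. If the two free variables are adjacent on the cycle $1,2,3,4$, their product survives. If they are opposite, $G$ becomes one of them up to sign.

Let $G_\ell$ be the depth-$\ell$ composition of $G$, on $p=4^\ell$ variables. A restriction that makes $G_\ell$ constant must make at least three of its four subfunctions constant. By induction, it fixes at least $3^\ell$ variables. Also by induction, $G_\ell$ is a polynomial of degree $2^\ell$ with at most $4^{2^\ell-1}$ monomials.

**(The matrix)** Put $b=8\ell+4$. For $x,y\in(\mathbb F_2^b)^p$, let $s_i=(-1)^{\langle x_i,y_i\rangle}$ and $M[x,y]=(1-G_\ell(s))/2$. Each monomial gives a matrix of rank at most $2^{b2^\ell}$. Hence $\operatorname{rank}M\le2^{(b+2)2^\ell}$.

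**(Rectangles are small)** Let $(x,y)$ be uniform on a monochromatic rectangle of density $2^{-c}$. Choose a largest set $I\subseteq[p]$ for which some value of $(x_I,y_I)$ has probability at least $2^{-1.5b|I|}$. The empty set qualifies. Every value has probability at most $2^{c-2b|I|}$, so $c\ge b|I|/2$.

Condition on that value. Then $x$ and $y$ remain independent. Let $J$ be nonempty and disjoint from $I$, and let $\mu$ and $\nu$ be the laws of $x_J$ and $y_J$. Maximality of $I$ gives $\|\mu\|_\infty\|\nu\|_\infty\le2^{-1.5b|J|}$. The Hadamard matrix of order $2^{b|J|}$ has operator norm $2^{b|J|/2}$, so
$$\Big|\mathbb{E}\prod_{i\in J}s_i\Big|\le2^{b|J|/2}\|\mu\|_2\|\nu\|_2\le2^{-b|J|/4}=(2p)^{-|J|}.$$
These bounds sum to at most $e^{1/2}-1<1$. By Fourier inversion, every sign pattern outside $I$ has positive probability.

The signs inside $I$ are fixed, and the rectangle is monochromatic. So this restriction makes $G_\ell$ constant. Hence $|I|\ge3^\ell$, and $c\ge3^\ell$.

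Given $r$, take the largest $\ell$ with $(8\ell+6)2^\ell\le\log r$. Then $2^\ell=\Omega(\log r/\log\log r)$. Since $\log3>1.58$, we get $\rho(r)\ge3^\ell\ge(\log r)^{1.58}$ for large $r$. ∎

### B.5. Proof of Theorem 11

**(1) (Noise)** Let $X$ consist of many independent $N(0,I_d)$ vectors. Let the hidden parameter be $\omega\sim N(0,\sigma^2I_d/d)$, where $\sigma^2=\kappa/100$. Take
$$a_1\equiv-1,\qquad a_2(x)=1+\langle\omega,x\rangle.$$
Set $\pi(x)=2$ exactly when $y(x)=1$ and $|\langle\omega,x\rangle|<2$.

Almost surely, $\pi$ selects the strictly closer expert at every point of $X$. The resulting loss at $x$ is at most $\langle\omega,x\rangle^2$, which has expectation $\sigma^2$. By Markov's inequality, the mean loss on $X$ is at most $\kappa$ with probability at least $0.99$.

Use the trainer of Appendix B.2 with $h=2d$. Lemma 13 (1) gives the stated accuracy. To prove opacity, we extract well-separated directions, as in Sherstov's (2012) proof for gap Hamming distance.

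The distinct sampled points are independent Gaussians. The squared distance of such a point from a fixed subspace of dimension at most $d/2$ is $\chi^2_k$ with $k\ge d/2$. By the Chernoff bound $\Pr[\chi_k^2\le k/4]\le(e^{3/4}/4)^{k/2}$, it is at most $d/8$ with probability at most $e^{-0.15d}$.

Let $N\le e^{0.09d}$. Consider the event that the span of some at most $d/2$ sampled points is within distance $\sqrt{d/8}$ of $d$ other sampled points. Its probability is at most
$$(N+1)^{3d/2}e^{-0.15d^2}=o(1).$$
Assume that it does not occur. From any $2d$ distinct sampled points, we can then greedily choose $x_1,\dots,x_{\lfloor d/2\rfloor}$, each at distance more than $\sqrt{d/8}$ from the span of its predecessors.

Given the earlier inner products, $\langle\omega,x_j\rangle$ is Gaussian with variance at least $\sigma^2/8$. So it lies in $(-2,2)$ with probability at most
$$p_\kappa:=\Pr\big[|N(0,\sigma^2/8)|<2\big]<1.$$
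The sample is therefore $q$-opaque with $q=p_\kappa^{\lfloor d/2\rfloor}$.

For small $c=c(\kappa)$ and large $d$, Lemma 13 (2) applies with $N,Q\le2^{cd}$. By averaging, some fixed instance has mean loss at most $\kappa$ and forces squared loss at least $0.9$ with probability at least $0.9$.

**(2) (Ties)** Let $X$ be any large finite set, and take $a_1\equiv-1$ and $a_2\equiv a_3\equiv1$. Let $\omega$ be uniform in $\{2,3\}^X$. Set $\pi(x)=1$ if $y(x)=-1$, and $\pi(x)=\omega(x)$ otherwise.

This instance is noiseless, and every sample is $2^{-h}$-opaque. Given any finite $Q$, choose $h$ with $2Q2^{-h}\le0.01$, and put $m=128h$ and $N=Qm$. By Lemma 13, the trainer is $(m,1/32)$-accurate, yet a learner with overhead $Q$ fails on some instance. ∎
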